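# Sharp Latent Dimensions for Approximately Conjugate Stability and Safety Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lutkus, Wang, Lindemann and Tu transfer latent Lyapunov and barrier functions to the true system under a closed-loop approximate conjugacy condition. We ask how small the latent space can be when the transferred guarantee must constrain the entire state. We consider smooth, continuous-time, control-affine systems with independent, unconstrained inputs. For a stabilizable linear system on $\mathbb R^n$ whose matrix $A$ is not Hurwitz, certifying convergence to arbitrarily small balls takes exactly
$$\min\{n,\ \max\{2,\ 1+\dim\ker A\}\}$$
latent dimensions, however many unstable modes there are. The formula holds locally for nonlinear systems under constant-rank and instability conditions, and semiglobally for regular, globally stabilizable systems with a suitable translation symmetry. For compact safe sets admitting a strictly inward feedback, two dimensions suffice when the drift is generic. For driftless, fully actuated systems, any compression forces the certified set to have Euler characteristic zero. These are existence results, with no bounds on Lipschitz constants or input size.

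## I. Introduction

Lyapunov and barrier functions are hard to construct in high dimension. The framework of [1] constructs them on a latent state $z=E(x)$, and transfers them to the true system at a cost proportional to a conjugacy error $\gamma$. The benefit depends on the latent dimension $n_z$, which [1] takes as given.

Two features of that framework make the choice of $n_z$ subtle. Conjugacy is required only in closed loop, and only approximately. On the other hand, the guarantee only concerns sets containing $E^{-1}(0)$, which may be unbounded. This leads to our question: *what is the smallest latent dimension in which the transfer theorems certify the full state, for every initial condition in a given set?*

One might expect the answer to count unstable modes. For linear systems it counts independent integrators instead. Take $\dot x=\mu x+u$ on $\mathbb R^n$, $n\ge2$. The answer is $1$ for $\mu<0$, it is $n$ for $\mu=0$, and it is $2$ for $\mu>0$. In the last case a smooth memoryless controller reads a single scalar.

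Our contributions, for the class of systems in the abstract, are as follows.

1. We prove a compression theorem. If a certified feedback is homotopic to a suitable low-dimensional one, which need not be stabilizing, then a certified feedback of that dimension exists (Theorem 1).
2. We determine the minimal dimension for practical stability for all stabilizable linear systems and two classes of nonlinear systems (Theorems 2 and 3).
3. We show that two dimensions suffice for compact safety specifications under a generic condition, and identify the obstruction for driftless, fully actuated systems (Theorems 4 and 5).

### A. Related Work

*Latent dimension and unstable modes.* Werner and Peherstorfer [4] learn stabilizing policies on the unstable left eigenspace. The closest result to ours is [2, Props. 3.3–3.5]. It concerns discrete-time linear systems and linear encoders whose latent model is exact for every input, and there the latent dimension must be at least the number of non-stable modes. Toso et al. [3] and Mootz et al. [5] relate stabilization and safety transfer through a given encoder to detectability. We optimize over all nonlinear encoders, under the conjugacy condition of [1].

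*Topological obstructions.* Degree arguments for stabilization go back to [7]–[9]. The Euler characteristic obstructs safe feedback and barrier functions in [10], [11], and Kvalheim and Sontag [6] apply the Borsuk–Ulam theorem to autoencoders. Our lower bounds use these tools on systems for which full-state feedback is unobstructed.

*Flexibility.* Our upper bounds borrow two ideas from the $h$-principle literature [12], [13]: fine corrugations change derivatives while barely changing values, and a large rotation can be performed in many small steps. Labeling separated cells by distinct values goes back to Kolmogorov [14]. No theorem from these works is needed.

**Notation.** We write $n$ and $m$ for the state and input dimensions, $\mathbb B_\varepsilon\subset\mathbb R^n$ for the closed $\varepsilon$-ball, $\mathbb B^w$ for the closed unit ball of $\mathbb R^w$, and $\chi$ for the Euler characteristic. Smooth means $C^\infty$. A function is coercive if its sublevel sets are compact. Feedbacks are continuous.

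## II. Problem Formulation

Consider
$$\dot x=f(x,u)=f_0(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\tag{1}$$
where $f_0,g$ are smooth and $g(x)$ has rank $m\geq1$ everywhere.

A *latent design* consists of a $C^1$ encoder $E:\mathbb R^n\to\mathbb R^{n_z}$, a continuous controller $\pi:\mathbb R^{n_z}\to\mathbb R^m$, a latent model $f_z$, and an open set $\mathcal D_z$. Following [1], it is *$\gamma$-forward-conjugate* if, on $\mathcal D_x=E^{-1}(\mathcal D_z)$,
$$\big\|\partial E(x)f(x,\pi(E(x)))-f_z(E(x),\pi(E(x)))\big\|\le\gamma.\tag{2}$$

Let $V$ and $h$ be $C^1$ and $L$-Lipschitz on $\mathcal D_z$, and let $\rho,\alpha>0$. A positive definite $V$ is a *$\rho$-Lyapunov function* if $\dot V\le-\rho V$ along the latent closed loop. In this case we also require $f(0,0)=0$ and $E(0)=0\in\mathcal D_z$. Likewise $h$ is an *$\alpha$-barrier function* if $\dot h\ge-\alpha h$. By [1, Lemmas 1 and 3], the functions $\overline V=V\circ E$ and $\overline h=h\circ E$ then satisfy
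$$\dot{\overline V}\le-\rho\overline V+L\gamma,\qquad \dot{\overline h}\ge-\alpha\overline h-L\gamma\tag{3}$$
along the true closed loop in $\mathcal D_x$. Write $\mathcal V_r=\{x\in\mathcal D_x:\overline V(x)\le r\}$.

**Definition 1 (Full-State Certificates).** A design with a Lyapunov function *steers* $\mathcal X_0$ into a set $\mathcal T$ if, for some $r_2>r_1>L\gamma/\rho$,
$$\mathcal V_{r_1}\subseteq\mathcal T,\qquad \mathcal X_0\subseteq\mathcal V_{r_2},\qquad \mathcal V_{r_2}\text{ is compact}.$$
For a compact neighborhood $\mathcal X_0$ of the origin, $n_z^\star(\mathcal X_0)$ is the least $n_z$ such that, for every $\varepsilon>0$, some design of that dimension steers $\mathcal X_0$ into $\mathbb B_\varepsilon$.

A design with a barrier function *certifies* a compact set $\mathcal C$ if $\mathcal C=\{x\in\mathcal D_x:\overline h(x)\ge-r\}$ for some $r>L\gamma/\alpha$.

Our first lemma shows that the certificate costs at most one dimension beyond those read by the controller. Call a design *standard* if $E$ and $\pi$ are smooth, $f_z(z,u)=-z$, $\mathcal D_z$ is the open unit ball, $V=\|z\|^2$, and $h=\mathrm{const}-\|z\|^2$.

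**Lemma 1 (Lifting).** Let $W$ be smooth and coercive, let $a<b$, and let $\mathcal X_0\subset\{W<b\}$ be compact and nonempty. Suppose that $\dot W<0$ on the shell $\{a\le W\le b\}$ under a feedback $\varpi\circ\Phi$, where $\Phi$ and $\varpi$ are continuous and $\Phi$ has values in $\mathbb R^w$. Then, for all small $\gamma>0$, a standard $\gamma$-forward-conjugate design with $n_z=w+1$ certifies a set between $\mathcal X_0$ and $\{W<b\}$. If $f(0,0)=0$ and $W(0)<a$, it also steers $\mathcal X_0$ into $\{W<a\}$.

*Proof.* The inequality is strict on a compact set. By extension and approximation we may therefore take $\Phi,\varpi$ smooth and globally defined. For the second claim, alter $\Phi$ near $0$ so that $\Phi(0)$ lies outside the image of the shell, and alter $\varpi$ near $\Phi(0)$ to vanish there. The origin is then a closed-loop equilibrium.

The closed loop crosses $\{W=b\}$ transversally and inward, so each orbit meets it at most once. Let $T(x)$ be the time since that crossing, allowing small negative values. It is smooth where defined, and $\dot T=1$. The sets $\{0\le T\le t\}$ are compact, and the shell lies in one of them, say for $t=T_0$.

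Fix a smooth $\beta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $T_1>T_0$, define $E_1$ on $\{W\le b\}$ as $e^{-T}\beta(T-T_1)$ where $T$ is defined, and as $0$ elsewhere. Extend it smoothly with $E_1\ge1$ on $\{W\ge b\}$. On $\{W<b\}$,
$$0\le E_1<1,\qquad |\dot E_1+E_1|\le e^{-T_1}\max|\beta'|.$$
Put
$$E=\big(E_1,\ \delta(\Phi-\Phi(0))\big),\qquad \pi(z_1,z')=\varpi(\Phi(0)+z'/\delta).$$

Given $\gamma<e^{-2T_0}/2$, take $T_1$ large and then $\delta$ small. Then (2) holds on $\mathcal D_x\subseteq\{W<b\}$, and $\|E\|<1$ on $\mathcal X_0$. Here $L=\rho=2$. Take $r_1=2\gamma$ and $r_2<1$ close to $1$. Since $E_1\ge e^{-T_0}$ on $\{W\ge a\}$, we get $\mathcal V_{r_1}\subseteq\{W<a\}$. Finally, $h=r_2-2\gamma-\|z\|^2$ is a $2$-barrier function certifying the compact set $\mathcal V_{r_2}\supseteq\mathcal X_0$. ∎

The obstructions to compression come from the equilibria of (1). Choose a smooth orthonormal frame $g_\perp(x)$ of $(\operatorname{im}g(x))^\perp$, and write
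$$f(x,u)=g(x)\big(u-p(x)\big)+g_\perp(x)\zeta(x).\tag{4}$$
Then $Z=\{\zeta=0\}$ is the set of states that can be held at rest, and $p(x)$ is the *trim input* that holds $x\in Z$.

For $x\in Z$ let $A(x)=\partial_xf(x,u)|_{u=p(x)}=-g\,\partial p+g_\perp\partial\zeta$. Call $x$ *regular* if $[A(x)\ \ g(x)]$ has rank $n$, or equivalently if $\zeta$ is a submersion at $x$. Near a regular point, $Z$ is an oriented $m$-manifold and
$$\ker A(x)=\ker d(p|_Z)(x).\tag{5}$$
The system is *regular* if every point of $Z$ is. When $f(0,0)=0$, we write $A=A(0)$ and $B=g(0)$. Stabilizability of $(A,B)$ makes the origin regular.

We use two classical facts [9], [15], [16].

- **(T1)** A continuous vector field pointing strictly into a compact $C^1$ domain $\mathcal C\subset\mathbb R^n$ has degree $(-1)^n\chi(\mathcal C)$ on $\partial\mathcal C$. An equilibrium with a strict Lyapunov function has index $(-1)^n$.
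- **(T2)** Let $m\ge2$, and let $Y$ have the homotopy type of a CW complex of dimension at most $m-1$. Homotopy classes of maps $Y\to\mathbb R^m\setminus\{0\}$ are classified by the pulled-back generator in $H^{m-1}(Y;\mathbb Z)$. This covers $m$-manifolds without compact components. It also covers closed oriented $(m-1)$-manifolds, where the invariant is the degree on each component.

## III. Compression of Feedback Laws

In this section $m\ge2$ and $\Omega\subset\mathbb R^n$ is compact. A smooth function $\tau$ *increases under* a feedback $k$ if $\langle\nabla\tau(x),f(x,k(x))\rangle>0$ on $\Omega$.

Two feedbacks $k_0,k_1$ are *homotopic* if $k_0-p$ and $k_1-p$ are homotopic as maps $Z\cap\Omega\to\mathbb R^m\setminus\{0\}$. By the Tietze theorem, they are then joined by feedbacks $k_s$ with $f(x,k_s(x))\ne0$ on all of $\Omega$.

Fix $\bar p\ge\max_\Omega\|p\|$, and call an input *far* if $\|u\|>\bar p$. A far input produces no equilibrium in $\Omega$.

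**Definition 2 (Seed).** Let $w\ge1$, and let $\phi:\Omega\to\mathbb B^w$ and $c:\mathbb B^w\to\mathbb R^m$ be continuous. A *port* is a point $y\in\mathbb B^w$ with $c(y)$ far, and with $\|y\|=1$ if $w\ge2$. The feedback $c\circ\phi$ is a *seed of width $w$* if there is a continuous $\xi_0:\Omega\to\mathbb R^n$ such that every $x\in\Omega$ has a port $y$ with
$$\langle\xi_0(x),f(x,c(y'))\rangle>0\quad\text{for all }y'\in[\phi(x),y].\tag{6}$$

A constant far input is a seed of width one, so a seed need not do anything useful. We will use the seed only in thin walls surrounding small islands, and corrugate $\tau$ so that it increases there too.

Given a relatively open cover $\mathscr O$ of $\Omega$, an *archipelago* is a finite union of disjoint compact subsets of $\Omega$, called *islands*, each contained in a member of $\mathscr O$. A sufficiently small closed neighborhood in $\Omega$ of an archipelago is again one.

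**Lemma 2 (Walls).** Let $\mathcal F\subset\Omega\times\mathbb R^n$ be compact, and suppose $\langle\xi(x),v\rangle>0$ for all $(x,v)\in\mathcal F$, for some continuous $\xi$. Given a smooth $\tau$, an archipelago $\mathcal I$ and $\eta>0$, there are a smooth $\tau'$ and an archipelago $\mathcal J\supseteq\mathcal I$ such that:

(a) $|\tau'-\tau|<\eta$ on $\mathbb R^n$, and $\tau'=\tau$ near $\mathcal I$;

(b) $\langle\nabla\tau'(x)-\nabla\tau(x),v\rangle\ge-\eta$ on $\mathcal F$;

(c) $\langle\nabla\tau'(x),v\rangle\ge1$ for $(x,v)\in\mathcal F$ with $x\notin\mathcal J$.

*Proof.* Cover $\Omega$ by finitely many small open balls $U_a$. After scaling $\xi$, we can choose for each $a$ a basis $\xi_{a1},\dots,\xi_{an}$ of $\mathbb R^n$, close to a value of $\xi$, such that $\langle\xi_{ai},v\rangle\ge1$ whenever $(x,v)\in\mathcal F$ and $x$ is in the doubled ball. Let $\beta_a$ be a smooth cutoff equal to $1$ on $U_a$ and supported in the doubled ball.

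Choose $r$ below a Lebesgue number of $\mathscr O$, and so small that the closed $2r$-neighborhoods in $\Omega$ of the islands are disjoint and lie in members of $\mathscr O$. Let $\beta$ be a smooth cutoff vanishing near $\mathcal I$ and equal to $1$ at distance at least $r$ from it.

Put $\Lambda=1+\eta+\max_{\mathcal F}|\langle\nabla\tau,v\rangle|$. For any $\eta'>0$ there is a smooth $1$-periodic function $S$ with $S'\ge-\eta'$ everywhere and $S'\ge\Lambda$ on an open neighborhood $N$ of $\mathbb Z$. Define
$$\tau'=\tau+\lambda\beta\sum_{a,i}\beta_a\,S(\langle\xi_{ai},x\rangle/\lambda).$$
On $\mathcal F$,
$$\langle\nabla\tau'-\nabla\tau,v\rangle=\beta\sum_{a,i}\beta_a\,S'(\langle\xi_{ai},x\rangle/\lambda)\,\langle\xi_{ai},v\rangle+O(\lambda).$$
Take $\eta'$ small and then $\lambda$ small, so that the negative terms and the remainder total at least $-\eta$. This gives (a) and (b).

Let $\mathcal G$ be the compact set obtained by removing from $\Omega$ all the walls $\{x\in U_a:\langle\xi_{ai},x\rangle/\lambda\in N\}$. Let $\mathcal J$ be the union of $\mathcal G$ and the closed $r$-neighborhood of $\mathcal I$ in $\Omega$. Off $\mathcal J$, some term of the sum is at least $\Lambda$, which gives (c).

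It remains to see that $\mathcal J$ is an archipelago. For small $\lambda$, each point of $\mathcal G$ lies in an open cell of one of the grids $\bigcup_i\{\langle\xi_{ai},x\rangle\in\lambda\mathbb Z\}$, with closure inside $U_a$ and diameter below $r$. The boundary of this cell misses $\mathcal G$. Hence $\mathcal G$ is a finite disjoint union of compact pieces of diameter below $r$. Merge the $r$-neighborhood of each old island with the pieces that meet it. The merged sets lie in the disjoint $2r$-neighborhoods, and each remaining piece lies in a member of $\mathscr O$. ∎

Iterating Lemma 2 lets us follow an arbitrarily long rotation of the velocities.

**Lemma 3 (Islands).** Let $\mathcal F\subset[0,1]\times\Omega\times\mathbb R^n$ be compact, and suppose $\langle\xi(s,x),v\rangle>0$ on $\mathcal F$ for some continuous $\xi$. Let $\tau$ be smooth, with $\langle\nabla\tau(x),v\rangle>0$ whenever $(1,x,v)\in\mathcal F$. Given an archipelago $\mathcal I$ and $\eta>0$, there are a smooth $\tau'$ satisfying (a) above, an archipelago $\mathcal I'\supseteq\mathcal I$, and a continuous $\sigma:\Omega\to[0,1]$ such that $\sigma=1$ on $\mathcal I$, $\sigma=0$ off $\mathcal I'$, and
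$$\langle\nabla\tau'(x),v\rangle>0\quad\text{whenever }(\sigma(x),x,v)\in\mathcal F.\tag{7}$$

*Proof.* Choose $1=s_0>\dots>s_M=0$ so finely that $\xi(s_j,\cdot)$ is positive on
$$\mathcal F_j=\{(x,v):(s,x,v)\in\mathcal F\text{ for some }s\in[s_j,s_{j-1}]\}.$$
We construct triples $(\tau_j,\sigma_j,\mathcal I_j)$ satisfying (7), with $\sigma_j=s_j$ off $\mathcal I_j$. Start from $(\tau,1,\mathcal I)$.

Apply Lemma 2 to $\mathcal F_j,\tau_{j-1},\mathcal I_{j-1}$, with a tolerance below $\eta/M$, to obtain $\tau_j$ and $\mathcal J$. If the tolerance is small enough, (7) holds for the pair $(\tau_j,\sigma_{j-1})$. Indeed, (7) is a strict inequality on a compact set, nothing changes over $\mathcal I_{j-1}$, and (b) applies elsewhere.

Let $\mathcal I_j$ be a small closed $r$-neighborhood of $\mathcal J$, and set
$$\sigma_j=\sigma_{j-1}-(s_{j-1}-s_j)\min\{1,\operatorname{dist}(x,\mathcal J)/r\}.$$
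On $\mathcal J$ this equals $\sigma_{j-1}$. Off $\mathcal J$ it lies in $[s_j,s_{j-1}]$, so (c) gives (7). The triple with $j=M$ proves the lemma. ∎

**Theorem 1 (Compression).** Suppose $\tau$ increases on $\Omega$ under a feedback that is homotopic to a seed of width $w$. For every $\eta>0$ there are continuous maps $\Phi:\Omega\to\mathbb R^w$ and $\varpi:\mathbb R^w\to\mathbb R^m$, and a smooth $\tau'$ with $|\tau'-\tau|<\eta$ on $\mathbb R^n$, such that $\tau'$ increases on $\Omega$ under $\varpi\circ\Phi$.

*Proof.* We apply Lemma 3 finitely many times, with tolerances summing to less than $\eta$.

*Step 1: paths of far inputs.* Let $k_s$ join the seed $k_0=c\circ\phi$ to the given feedback $k_1$ without equilibria. Define $\xi(s,x)$, $s\in[0,1]$, by moving linearly from $\xi_0(x)$ to $f(x,k_0(x))$, then along the fields $f(x,k_t(x))$, and then linearly to $\nabla\tau(x)$. For every $(s,x)$, the set
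$$\{u:\langle\xi(s,x),f(x,u)\rangle>0\}$$
is nonempty, so it is an open half-space or all of $\mathbb R^m$.

The far inputs in this set form a nonempty path-connected set $\mathcal A(s,x)$. To see this, move a far input parallel to the bounding hyperplane, without decreasing its norm, until it reaches a large sphere. That sphere meets the half-space in a connected cap. This uses $m\ge2$.

Fix $x$ and a port $y$ satisfying (6), so that $c(y)\in\mathcal A(0,x)$. There is a continuous path starting at $c(y)$ whose value at time $s$ lies in $\mathcal A(s,x)$. Indeed, by openness a constant works on each interval of a fine partition. At each partition point $s_i$, including $0$, join the two adjacent values inside $\mathcal A(s_i,x)$ and traverse that connection in a short time.

These conditions are open in $x$. We therefore obtain a finite relatively open cover $\mathscr O=\{O_j\}$, ports $y_j$, and paths $c_j$ of far inputs with $c_j(0)=c(y_j)$, such that for $x\in\overline{O_j}$ condition (6) holds with $y_j$, and $c_j(s)\in\mathcal A(s,x)$ for all $s$. If $w\ge2$, a small perturbation makes the $y_j$ distinct.

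*Step 2: islands.* Let $\mathcal F$ consist of the triples
$$\big(s,x,f(x,c_j(s))\big)\quad\text{and}\quad\big(0,x,f(x,c(y'))\big),$$
where $x\in\overline{O_j}$, $s\in[0,1]$ and $y'\in[\phi(x),y_j]$. Apply Lemma 3 with $\mathcal I=\emptyset$ to get $\tau'$ and $\sigma$. Group the resulting islands into disjoint compact sets $I_j\subset O_j$.

Choose cutoffs $\beta_j$ equal to $1$ on $I_j$, with pairwise disjoint supports contained in the respective $O_j$. Put $\psi=\phi+\sum_j\beta_j(y_j-\phi)$, so that $\psi=y_j$ on $I_j$. By (7), $\tau'$ increases under
$$\hat k(x)=\begin{cases}c_j(\sigma(x)),&x\in I_j,\\ c(\psi(x)),&\text{otherwise.}\end{cases}\tag{8}$$
This feedback is continuous because $\sigma$ vanishes off the islands and $c_j(0)=c(y_j)$.

*Step 3: the case $w\ge2$.* Put $\Phi=(1+\sigma)\psi$. Let $\varpi=c$ on $\mathbb B^w$, and let $\varpi((1+s)y_j)=c_j(s)$ on the disjoint radial segments leaving the ports. Extend $\varpi$ continuously. Then $\varpi\circ\Phi=\hat k$.

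*Step 4: the case $w=1$.* A line has no room for these segments. Instead we splice the paths $c_j$ into $c$, one at a time. Extend $c$ continuously to $\mathbb R$. Suppose the current function increases under a feedback of the form (8), for some set of remaining indices. We remove an index $j$, translating so that $y_j=0$.

For small $\delta>0$, define disjoint compact sets
$$K_+=\{\psi\ge\delta\},\qquad K_-=\{\psi\le-\delta\}\cup\bigcup_{i:\,y_i=0}I_i,$$
where $i$ runs over the remaining indices. Compose $\psi$ with a continuous nondecreasing function that vanishes on $[-\delta,\delta]$ and is the identity off $[-2\delta,2\delta]$. For small $\delta$ this moves no $y_i$ and preserves strict increase. Now $\psi=0$ and $\hat k=c_j(0)$ on the closure $D$ of $\Omega\setminus(K_-\cup K_+)$.

Apply Lemma 3 with the cover $\{\Omega\setminus K_-,\Omega\setminus K_+\}$, the archipelago $K_-\cup K_+$, and
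$$\mathcal F=\{(s,x,f(x,c_j(1-s))):s\in[0,1],\ x\in D\}.$$
Since $c_j$ consists of far inputs, $\xi(s,x)=f(x,c_j(1-s))$ never vanishes and satisfies the hypothesis. We obtain a new increasing function, a function $\sigma'$, and an archipelago. No island meets both $K_-$ and $K_+$, so the archipelago splits into disjoint compact sets $J_\pm\supseteq K_\pm$. Define
$$\tilde c(y)=\begin{cases}c(y),&y\le0,\\ c_j(1-|y-1|),&0\le y\le2,\\ c(y-2),&y\ge2,\end{cases}
\qquad
\tilde\psi=\psi+1+\sigma'(\mathbf 1_{J_+}-\mathbf 1_{J_-})+\sigma\mathbf 1_{I_j}.$$
Both maps are continuous, because $\sigma'$ and $\sigma$ vanish off their disjoint compact islands. There are three cases.

- On $I_j$ we have $\tilde\psi=\sigma$, so $\tilde c\circ\tilde\psi=c_j\circ\sigma$.
- On $K_-\setminus I_j$ we have $\tilde\psi=\psi\le0$, and on $K_+$ we have $\tilde\psi=\psi+2\ge2$. In both cases $\tilde c\circ\tilde\psi=c\circ\psi$.
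- Elsewhere $\tilde c\circ\tilde\psi=c_j(1-\sigma')$.

Every other remaining $I_i$ lies in $K_-$ or $K_+$. On it $\tilde\psi$ is a constant $\tilde y_i$, with $\tilde c(\tilde y_i)=c_i(0)$. Now form (8) from $\tilde c,\tilde\psi$ without the index $j$. On $K_-\cup K_+$, neither the feedback nor the gradient of the increasing function has changed. Elsewhere (7) gives strict increase.

After all indices are removed, (8) factors through $\mathbb R$. ∎

To recognize seeds, we use the following vector. For an affine subspace $\mathcal L\subseteq\mathbb R^m$, let $\nu_{\mathcal L}(x)$ be the point of least norm in the affine space $f(x,\mathcal L)$. It is continuous in $x$, and
$$\langle\nu_{\mathcal L}(x),f(x,u)\rangle=\|\nu_{\mathcal L}(x)\|^2\quad\text{for all }u\in\mathcal L.\tag{9}$$
It vanishes exactly when $x\in Z$ and $p(x)\in\mathcal L$.

## IV. Latent Lyapunov Functions

### A. Upper Bound

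**Theorem 2 (Stability Guarantee).** Let $m\ge2$ and $f(0,0)=0$. Let $W$ be smooth, coercive and positive definite, let $b>0$, and let $\mathcal X\supseteq\{W\le b\}$ be open. Suppose $\dot W<0$ on $\mathcal X\setminus\{0\}$ under a feedback $k$, and assume:

(H1) every point of $Z_{\mathcal X}=Z\cap\mathcal X$ is regular, and $Z_{\mathcal X}$ has the homotopy type of a CW complex of dimension at most $m-2$;

(H2) there is a subspace $\mathcal L\subseteq\mathbb R^m$ of dimension $w\ge1$, with $\operatorname{im}A+B\mathcal L=\mathbb R^n$, such that $\mathcal Q=\{x\in Z_{\mathcal X}:p(x)\in\mathcal L\}$ has a relatively open and closed subset $\mathcal Q_0\ni0$ homeomorphic to $\mathbb R^w$.

Then, for every compact $\mathcal X_0\subset\{W<b\}$, every $\varepsilon>0$ and all small $\gamma>0$, a standard $\gamma$-forward-conjugate design with $n_z=w+1$ steers $\mathcal X_0$ into $\mathbb B_\varepsilon$.

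*Proof.* We use a reduction rule for indices. Suppose a continuous map $(Y_1,Y_2)$ has an isolated zero at which $Y_2$ is a smooth submersion. Then its index equals that of $Y_1|_{\{Y_2=0\}}$, up to a sign independent of $Y_1$. To see this, take $Y_2=y_2$ as coordinates and use the homotopy $(Y_1(y_1,ty_2),y_2)$.

By (T1), (4) and this rule, $(k-p)|_Z$ has index $\pm1$ at the origin.

Let $q:\mathcal Q_0\to\mathbb R^w$ be a homeomorphism with $q(0)=0$. Extend it by a nonzero constant on $\mathcal Q\setminus\mathcal Q_0$, and then continuously to $\mathcal X$. Let $R:\mathbb R^w\to\mathcal L$ be a linear isometry, and let $\Pi$ be the orthogonal projection onto $\mathcal L$. Consider the feedback $k_*=\Pi p+Rq$. The map
$$k_*-p=Rq-(I-\Pi)p$$
vanishes on $Z_{\mathcal X}$ only at the origin.

The condition $\operatorname{im}A+B\mathcal L=\mathbb R^n$ makes $(I-\Pi)p:Z\to\mathcal L^\perp$ a submersion at $0$. By the reduction rule, the index of $k_*-p$ is $\pm1$, and reflecting $q$ reverses it. Choose $q$ so that it equals the index of $k-p$.

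By (H1), $Z_{\mathcal X}$ has no compact component and $H^{m-1}(Z_{\mathcal X})=0$. Hence the index map
$$H^{m-1}(Z_{\mathcal X}\setminus\{0\})\to H^m(Z_{\mathcal X},Z_{\mathcal X}\setminus\{0\})\cong\mathbb Z$$
is injective. By (T2), $k$ and $k_*$ are homotopic on every shell $\Omega=\{a\le W\le b\}$ with $a>0$. Fix $a<b/3$ with $\{W\le3a\}\subseteq\mathbb B_\varepsilon$.

Choose $\delta>0$ with $\|q\|>\delta$ on $\mathcal Q\cap\Omega$, choose $\bar u>\bar p$, and set
$$\phi=\frac{q}{\max\{\delta,\|q\|\}},\qquad c(y)=\bar uRy.$$
The straight homotopy from $k_*$ to $c\circ\phi$ has values in $\mathcal L$, so it can have equilibria only on $\mathcal Q\cap\Omega$. There both $k_*-p$ and $c\circ\phi-p$ have positive inner product with $Rq$, so it has none.

To see that $c\circ\phi$ is a seed, take $\xi_0=f(x,c(\phi(x)))+C\nu_{\mathcal L}(x)$. Where $\|q\|\ge\delta$, the point $\phi(x)$ is itself a port, and (6) follows from (9). On the compact set $\Omega\cap\{\|q\|\le\delta\}$ we have $\nu_{\mathcal L}\ne0$, so for large $C$ the inequality (6) holds for all $y'\in\mathbb B^w$.

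Apply Theorem 1 to $\tau=-W$, with $\eta<a$ so small that $\mathcal X_0\subset\{W<b-2\eta\}$. Then $W'=-\tau'$ decreases on $\{a+\eta\le W'\le b-\eta\}\subseteq\Omega$. Moreover $W'(0)<a+\eta$ and $\{W'<a+\eta\}\subseteq\mathbb B_\varepsilon$. Lemma 1 completes the proof. ∎

### B. Lower Bound and Exact Dimension

The next obstruction holds for every latent model and every conjugacy error.

**Lemma 4 (Degree Obstruction).** Let $\mathcal C$ be a compact set $\mathcal V_r$ with $r>L\gamma/\rho$, or a set certified by a barrier function. Split the input as $u=(u',u'')\in\mathbb R^\kappa\times\mathbb R^{m-\kappa}$. Suppose that $p'=G(p'')$ on $Z\cap\partial\mathcal C$ for some continuous $G:\mathbb R^{m-\kappa}\to\mathbb R^\kappa$. If $\chi(\mathcal C)\ne0$, then $n_z\ge\min\{n,\kappa+1\}$.

*Proof.* Let $k=\pi\circ E$. By (3), $\mathcal C$ is a $C^1$ domain and the closed loop points strictly inward. By the chain rule, the latent certificate has nonzero gradient on $E(\partial\mathcal C)$. Thus $E(\partial\mathcal C)$ lies in a $C^1$ hypersurface of $\mathbb R^{n_z}$.

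The frame $[g\ \ g_\perp]$ is homotopic to a constant through invertible matrices. By (4) and (T1), the map $(k'-p',\,k''-p'',\,\zeta)$ therefore has nonzero degree on $\partial\mathcal C$. Deform its first block linearly to $k'-G(k'')$. This block does not change where the other two vanish, so no zero appears.

The first $\kappa$ components are now functions of $E(x)$, and by approximation we may take them to be smooth functions of $E(x)$. Call the resulting map $Y$.

Let $j=\min\{\kappa,n-1\}$, and suppose $n_z\le j$. The first $j$ components of $Y|_{\partial\mathcal C}$ factor smoothly through a $C^1$ manifold of dimension less than $j$, so their image has measure zero. Pick $y\in\mathbb R^j$ outside it, with $\|y\|<\min_{\partial\mathcal C}\|Y\|$. The segment from $0$ to $(y,0)$, together with $\{y\}\times\mathbb R^{n-j}$, joins the origin to infinity while avoiding $Y(\partial\mathcal C)$. The degree is therefore zero, a contradiction. ∎

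**Theorem 3 (Minimal Latent Dimension).** Let $f(0,0)=0$ and $\kappa=\dim\ker A$, and let $\mathcal X_0$ be a compact neighborhood of the origin. Then
$$n_z^\star(\mathcal X_0)=\min\{n,\ \max\{2,\ \kappa+1\}\}$$
in each of the following cases.

(a) *Linear systems.* The system is linear and stabilizable, and $A$ is not Hurwitz.

(b) *Nonlinear systems, locally.* The pair $(A,B)$ is stabilizable, $A$ is singular or has an eigenvalue with positive real part, $\dim\ker A(x)=\kappa$ for all $x\in Z$ near $0$, and $\mathcal X_0$ is sufficiently small.

(c) *Symmetric systems, semiglobally.* The system is regular, $\kappa\ge2$, and $f(x,u)=0$ implies $f(x+v,u)=0$ for all $v\in\ker A$. Some smooth, coercive, positive definite $W$ decreases strictly on $\mathbb R^n\setminus\{0\}$ under some feedback.

The upper bound is attained with arbitrarily small conjugacy error.

*Proof. Upper bound.* If $n=1$ or $\kappa=n$, then $m=n$, and the identity encoder with closed loop $\dot x=-x$ suffices. Otherwise we must attain $w+1$, where $w=\max\{1,\kappa\}$.

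In (a) and (b), take a linear stabilizing feedback and a quadratic $W$. If $m=1$, Lemma 1 applies directly with $\Phi=k$. If $m\ge2$, regularity at $0$ gives a $w$-dimensional $\mathcal L$ with $\operatorname{im}A+B\mathcal L=\mathbb R^n$. Then $\mathcal Q$ is a $w$-manifold near $0$. We check (H1) and (H2).

- In (a), take $\mathcal X=\mathbb R^n$. Both $Z$ and $\mathcal Q$ are subspaces.
- In (b), take $\mathcal X$ to be a small open ball, which meets $Z$ and $\mathcal Q$ in open discs.
- In (c), take $\mathcal X=\mathbb R^n$. Then $Z$ is the product of $\ker A$ and a manifold of dimension $m-\kappa\le m-2$, which gives (H1). The set $\mathcal Q$ contains $\ker A$ and, having the same dimension, agrees with it near $0$. By translation invariance, $\mathcal Q_0=\ker A$ is open and closed in $\mathcal Q$.

*Lower bound.* Suppose a design steers $\mathcal X_0$ into a small ball $\mathbb B_\varepsilon\subseteq\mathcal X_0$. By (3), the flow of a smooth approximation of the closed loop deformation retracts $\mathcal V_{r_2}$ onto $\mathcal C=\mathcal V_{r_1}$. The inclusion $\mathcal C\subseteq\mathcal V_{r_2}$ is thus a homotopy equivalence, and it factors through $\mathbb B_\varepsilon$. So $\mathcal C$ is contractible and $\chi(\mathcal C)=1$.

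Suppose $\kappa\ge1$. In all three cases $\dim\ker A(x)=\kappa$ on $Z$ near $0$. In (c) this follows from $\ker A\subseteq\ker A(x)$ and semicontinuity. By (5) and the constant rank theorem, the trim inputs of states near $0$ lie in a submanifold of codimension $\kappa$. After reordering the inputs, this submanifold is locally a graph. Lemma 4 gives the bound.

Suppose $\kappa=0$ and $n\ge2$. We must exclude $n_z=1$. In that case $E(\partial\mathcal C)$ lies in a discrete set. The boundary of a compact contractible manifold of dimension at least two is connected, so the input is a constant $u_0$ on $\partial\mathcal C$. Thus $f(\cdot,u_0)$ points strictly into $\mathcal C$. By (T1) it has an interior zero $x_*$, and $u_0=p(x_*)=O(\varepsilon)$.

In (a), $e^A$ then maps the compact set $\mathcal C-x_*$ into its interior. Maximizing the modulus of each left eigenfunctional over this set shows that $A$ is Hurwitz, a contradiction.

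In (b), choose $\mu>0$ such that $A-\mu I$ is hyperbolic and unstable. There is a symmetric $P$ with a positive eigenvalue such that $P(A-\mu I)+(A-\mu I)^{\mathsf T}P\succ0$. For small $\varepsilon$, the form $Q=(x-x_*)^{\mathsf T}P(x-x_*)$ satisfies $\dot Q\ge2\mu Q$ in $\mathbb B_\varepsilon$ under the input $u_0$. It is positive at points arbitrarily close to $x_*$, which contradicts the invariance of the bounded set $\mathcal C$. ∎

**Remark 1 (The Remaining Linear Case).** If $A$ is Hurwitz, Lemma 1 with $w=0$ gives $n_z^\star=1$. Together with (a), this settles every stabilizable linear system of the form (1).

## V. Latent Barrier Functions

Safety involves only one level set, which leaves more freedom in choosing a seed.

### A. Two Dimensions for Nondegenerate Systems

**Theorem 4 (Safety Guarantee).** Let (1) be regular with $m\ge2$. Let $W$ be smooth and coercive, with $\mathcal C_0=\{W\le0\}$ nonempty. Suppose $\dot W<0$ on $\Sigma=\{W=0\}$ under a feedback $k$, and that $\Sigma$ is transverse to $Z$. Assume that each component $Y$ of $Z\cap\Sigma$ satisfies at least one of the following:

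(i) $A(x)$ is invertible at some $x\in Y$;

(ii) the map $k-p:Y\to\mathbb R^m\setminus\{0\}$ has degree zero.

Then, for every neighborhood $\mathcal S_x$ of $\mathcal C_0$ and all small $\gamma>0$, a standard $\gamma$-forward-conjugate design with $n_z=2$ certifies a set between $\mathcal C_0$ and $\mathcal S_x$.

*Proof.* Fix $\bar p\ge\max_{|W|\le1}\|p\|$. There are finitely many components $Y$, each a closed oriented $(m-1)$-manifold. Let $d_Y$ be the degree of $k-p$ on $Y$.

If $d_Y\ne0$, then $p|_Y$ is an immersion on a nonempty open set, by (i) and (5). Choose $|d_Y|$ points there. List the points chosen on all components as $x_1,\dots,x_M$, arranging that the values $p(x_i)$ are distinct. Through each $p(x_i)$ choose an oriented line $\mathcal L_i$ that is transverse to $dp(T_{x_i}Y)$ and misses the other $p(x_j)$.

Let $c:[-1,1]\to\mathbb R^m$ run linearly along $\mathcal L_i$, through $p(x_i)$, on disjoint closed intervals $\Delta_i\subset(-1,1)$. Arrange that $c$ is far except in the interiors of smaller closed intervals $\Delta_i'\subset\operatorname{int}\Delta_i$. This is possible because the far inputs form a connected set.

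Choose disjoint small balls $U_i$ about the $x_i$, such that $x_i$ is the only point of $U_i\cap Z\cap\Sigma$ whose trim input lies on one of the lines. Let $\phi:\mathbb R^n\to[-1,1]$ be continuous, equal to $1$ near each $x_i$ and to $-1$ outside the balls.

On $(Z\cap\Sigma)\times[-1,1]$, consider
$$(x,t)\mapsto c(\min\{t,\phi(x)\})-p(x).$$
At $t=-1$ this map has degree zero on every component. It has exactly one zero over each $x_i$, and no others. Each zero is nondegenerate, and reversing $\mathcal L_i$ reverses its sign. Orient the lines so that $c\circ\phi-p$ has degree $d_Y$ on each $Y$. By (T2), $c\circ\phi$ is homotopic to $k$ on $\Sigma$.

Let $\beta_i$ be a cutoff equal to $1$ on $\Delta_i'$ and supported in $\Delta_i$, and put
$$\xi_0(x)=f(x,c(\phi(x)))+C\sum_i\beta_i(\phi(x))\,\nu_{\mathcal L_i}(x).$$
If $\phi(x)$ lies in no $\Delta_i'$, it is a port, and (6) follows from (9). On the compact set $\Sigma\cap\phi^{-1}(\Delta_i')$ we have $\nu_{\mathcal L_i}\ne0$. For large $C$, the inequality (6) thus holds there for all $y'\in\Delta_i'$, and the endpoints of $\Delta_i'$ are ports. So $c\circ\phi$ is a seed of width one on $\Sigma$.

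By compactness, the seed property and the homotopy extend to a thin shell $\Omega=\{|W|\le b\}$ with $\{W\le b\}\subseteq\mathcal S_x$. Apply Theorem 1 to $\tau=-W$ with $\eta=b/4$. Then apply Lemma 1 to $W'=-\tau'$, with the shell $\{|W'|\le b/2\}$ and $\mathcal X_0=\mathcal C_0$. ∎

For $m=1$, the conclusion follows from Lemma 1 alone.

**Remark 2 (Genericity).** Replace $f_0$ by $f_0+v+Mx$. For almost every $(v,M)$, parametric transversality applied to $(x,u)\mapsto(f,\partial_xf)$ shows that the system is regular and that $A(x)$ is singular only on a null subset of $Z$. For such a system, the theorems of Sard and Fubini show that almost every level of any $W$ is transverse to $Z$ and satisfies (i). Shifting the level slightly outward, we obtain the conclusion of Theorem 4 for *every* $\mathcal C_0$ that admits a strictly inward feedback.

### B. Driftless Systems

**Theorem 5 (Euler Characteristic).** Let $\dot x=g(x)u$ with $m=n\ge3$.

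(a) Every set certified with $n_z<n$ has Euler characteristic zero.

(b) Let $\mathcal C_0$ be a compact smooth domain with connected boundary and $\chi(\mathcal C_0)=0$. Every neighborhood of $\mathcal C_0$ contains a superset of $\mathcal C_0$ certified with $n_z=2$.

*Proof.* Here $Z=\mathbb R^n$ and $p=0$, so (a) is Lemma 4 with $\kappa=n$. For (b), let $W$ be a coercive defining function of $\mathcal C_0$, and let $k=-g^{-1}\nabla W$. By (T1), $k$ has degree zero on the connected hypersurface $\partial\mathcal C_0$. Theorem 4 applies with condition (ii). ∎

**Remark 3 (Discrete Time).** Theorem 4 has no dimension-free analogue in discrete time. For $x_{t+1}=\mu x_t+u_t$ with $\mu>1$, full-state feedback keeps the unit ball invariant. Given continuous $E$ and $\pi$, put $j=\lfloor(n-1)/n_z\rfloor$, and apply the Borsuk–Ulam theorem to $x_0\mapsto(E(x_0),\dots,E(x_{j-1}))$ on the unit sphere. Two antipodal initial states receive the same first $j$ inputs. They are then at distance $2\mu^j$, so one of them has norm at least $\mu^j$.

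## VI. Examples

### A. Cartpoles and Pendula

The frictionless cartpole has a controllable linearization with $\kappa=1$. Its equilibria near the upright position are translations of the cart. For the continuous-time model, Theorem 3(b) gives $n_z^\star=2$ locally. The dimension used in the experiment of [1] is thus the optimal one for this model, and it suffices to certify all four states. For $N$ independent cartpoles, the local answer is $N+1$, although there are $3N$ non-stable modes.

Now consider $N\ge2$ inverted pendula $\ddot\theta_i=\sin\theta_i+u_i$, with $\theta\in\mathbb R^N$. Feedback linearization gives a global quadratic Lyapunov function. The system is regular, with $Z=\{\dot\theta=0\}$ and $p_i=-\sin\theta_i$. Condition (H2) holds with $\mathcal L$ the first input axis and $\mathcal Q_0$ the $\theta_1$-axis. Theorem 2 and the local lower bound give $n_z^\star(\mathcal X_0)=2$ for every $N$ and every $\mathcal X_0$.

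The small ball in Definition 1 matters here. The eigenvalue $1$ has geometric multiplicity $N$, so a $C^1$ design with a Hurwitz closed-loop linearization at the origin needs $n_z\ge N$.

### B. Omni-directional Vehicles

Take $N$ copies of the actuated vehicle in [1], with real-valued headings and without disturbances or input bounds. This is a driftless system with $m=n=3N$. By Theorem 3(c), steering it into small balls needs all $3N$ latent dimensions.

In contrast, two dimensions suffice to keep all trajectories from the unit ball inside the ball of radius $1+\varepsilon$. Attach one thin handle to the unit ball, which makes its Euler characteristic zero, and apply Theorem 5(b).

## VII. Conclusion and Future Work

Under closed-loop approximate conjugacy, the minimal latent dimension for the systems of Theorem 3 is governed by $\ker A$. Safety needs at most two dimensions for generic drifts. For driftless, fully actuated systems, whether compression is possible depends on the topology of the certified set.

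The constructions use large inputs and nested corrugations, and the latent model $\dot z=-z$ is the same for every system. A small conjugacy error in low dimension is therefore no evidence that the encoder has captured the open-loop dynamics. It remains open how the minimal dimension grows when inputs, Lipschitz constants or sampling rates are bounded. We have also not determined the semiglobal dimension for nonlinear systems that violate (H1) or (H2).
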